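\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[On almost first-order convergence]{On almost first-order convergence of finite-difference approximations for Bellman equations with Lipschitz coefficients and subordinate drift}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider possibly degenerate Bellman equations with Lipschitz coefficients and two standard monotone schemes: Krylov's directional scheme and, under strict diagonal dominance, the Kushner--Dupuis scheme. Suppose that in each direction of the stencil the drift is at most a constant times the square root of the second-order coefficient. We prove that the error due to the space step $h$ is then $O(h\sqrt{\ln(1/h)})$. The power of $h$ cannot be improved. We treat parabolic equations in the whole space and, for large discount, elliptic equations, optimal stopping, and the Dirichlet problem in domains with a barrier.
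\end{abstract}

\maketitle

\section{Introduction}

Monotone finite-difference schemes for Bellman equations converge under very general conditions (see \cite{BS}, \cite{KD}). Their rate of convergence is harder to find, because solutions of degenerate equations are in general only Lipschitz continuous.

The first error bounds for second-order equations are due to Krylov \cite{Kr97}, \cite{Kr00}. Barles and Jakobsen \cite{BJ05}, \cite{BJ07} treated general monotone schemes and obtained the order $h^{1/5}$ for the Kushner--Dupuis scheme. In \cite{Kr05} Krylov considered operators built from derivatives along finitely many fixed directions. He proved a gradient estimate for the difference equation and derived from it the order $h^{1/2}$ for Lipschitz coefficients. This order was extended to domains in \cite{DK07} and to optimal stopping in \cite{GS}. Higher orders are known for smoother data when the equation is linear \cite{DK05b} or has constant coefficients \cite{DK05a}. For uniformly nondegenerate equations with Lipschitz coefficients in smooth domains the order $h^{2/3}$ is proved in \cite{Kr14}.

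As noted in \cite{Kr05}, the order $h^{1/2}$ is attained for linear {\em first-order\/} equations. Indeed, an upwind difference adds a viscosity of size $h$. Such examples say nothing about the error caused by the {\em second-order\/} terms. In the usual proof these terms cost just as much. One mollifies a Lipschitz function at a scale $\eps$ and meets a truncation error $h^{2}\eps^{-3}$, and the sum $\eps+h^{2}\eps^{-3}$ is never smaller than $h^{1/2}$.

We show that the second-order terms in fact cost at most $h\sqrt{\ln(e/h)}$, with no nondegeneracy and with Lipschitz coefficients. For the scheme of \cite{Kr05} and under the assumptions of that paper, we obtain
$$
|v-v_{\tau,h}|\leq N\big(\tau^{1/4}+h\sqrt{\ln(e/h)}+\kappa_h\big).
$$
Here $\tau$ is the time step, and $\kappa_h$ measures how much upwinding changes the square roots of the second-order coefficients. One always has $\kappa_h\leq Nh^{1/2}$. If the drift is absent or subordinate to the diffusion, then $\kappa_h\leq Nh$, and the order in $h$ is doubled up to the logarithm. Neither $h$ nor $\kappa_h$ can be replaced with a quantity of smaller order. The method also applies to the Kushner--Dupuis scheme under strict diagonal dominance.

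We follow Krylov in letting the two equations under comparison play the same role, and in shaking their coefficients. The proof has two further ingredients.

The first, Theorem \ref{thm:inter}, is one-dimensional. We construct a family of averaging kernels of width about $h$ such that the {\em smallest\/} of the averages of a function converts one second difference into another, with an error that always has the favorable sign. No single kernel can do this. The construction uses the classical Littlewood--Paley decomposition and Bernstein inequalities. It can be applied along one direction at a time, so the relative sizes of the coefficients play no role.

These kernels have heavy tails, and therefore the coefficients have to be shaken by large amounts. The second ingredient, Lemma \ref{lem:shake}, shows that moving the argument of the coefficients by $y$ costs only $\eps+|y|^{2}/\eps$. For differential equations, bounds of this form come from inf-convolution and the theorem on sums \cite{CIL}. For difference equations we use an exponential average of Hopf--Cole type and absorb the commutator into the variance it produces. Absorbing a commutator into a square term is the mechanism of Theorem 5.2 of \cite{Kr05}, and it is also used for Fokker--Planck equations in \cite{LL}.

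We end with notation. For $l\in\bR^d$ and $h>0$ we write $D_l$ for the derivative along $l$ and set
$$
\delta_{h,l}u(x)=\frac{u(x+hl)-u(x)}{h},\qquad
\Delta_{h,l}=\frac{\delta_{h,l}+\delta_{h,-l}}{h}=-\delta_{h,-l}\delta_{h,l}.
$$
For $h\in(0,1]$ let
$$
\omega(h)=h\sqrt{\ln(e/h)}.
$$
The letter $N$ stands for constants that may change from line to line. In a proof they depend only on the quantities named in the statement.

\section{Main results}\label{sec:main}

Fix a nonempty set $A$, numbers $T>0$, $K\geq1$, $\lambda\geq0$, and integers $d,d_1\geq1$. The indices $j,k$ run through $\pm1,\dots,\pm d_1$. We are given vectors $\ell_k\in\bR^d$ and, for $\alpha\in A$, real functions $a_k^\alpha,b_k^\alpha,c^\alpha,f^\alpha,g$ on $\bar H_T=[0,T]\times\bR^d$ such that
$$
\ell_{-k}=-\ell_k,\quad|\ell_k|\leq K,\quad a^\alpha_k=a^\alpha_{-k}\geq0,\quad b_k^\alpha\geq0,\quad c^\alpha\geq\lambda.
$$
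We abbreviate $\delta_{h,\ell_k}$ and $\Delta_{h,\ell_k}$ to $\delta_{h,k}$ and $\Delta_{h,k}$.

\begin{assumption}\label{as:1}
The functions $a_k^\alpha$, $b_k^\alpha$, $c^\alpha-\lambda$, $f^\alpha$, $g$ are bounded by $K$ and are Lipschitz in $x$ with constant $K$.
\end{assumption}

\begin{assumption}\label{as:2}
For all $\alpha$, $t$, and $z\in\bR^d$ there are Lipschitz functions $q_{jk}$ on $\bR^d$ such that $q_{jk}(z)=0$, $|q_{jk}|\leq K$,
$$
|Dq_{jk}(y)|\leq K\Big(\sqrt{a_k^\alpha(t,z)}+|y-z|\wedge1\Big)\quad\text{(a.e.)},
$$
and for all $y\in\bR^d$ and $h>0$
$$
\sum_k\big(a_k^\alpha(t,y)-a_k^\alpha(t,z)\big)\Delta_{h,k}=\sum_{j,k}q_{jk}(y)\,\delta_{h,j}\delta_{h,k}.
$$
\end{assumption}

Both assumptions are in force throughout. The second serves to treat the following two schemes at once. In each of them $K$ may have to be increased.

\begin{example}[the scheme of \cite{Kr05}]\label{ex:K}
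Let $a_k^\alpha=(\sigma_k^\alpha)^2/2$, where the $\sigma_k^\alpha$ are bounded and Lipschitz in $x$, uniformly in $\alpha$ and $t$. Take $q_{-k,k}(y)=a^\alpha_k(t,z)-a^\alpha_k(t,y)$ and let the other $q_{jk}$ vanish. Conditions under which an operator can be written in this form are given in \cite{Kr08}.
\end{example}

\begin{example}[the scheme of \cite{KD}]\label{ex:KD}
We omit $\alpha$ and $t$. Let $(a^{im})=\sigma\sigma^*/2$, where the matrix $\sigma$ is bounded and Lipschitz in $x$, uniformly in $\alpha$ and $t$. Assume strict diagonal dominance in the form
$$
\sum_{m\ne i}|a^{im}|\leq(1-K^{-1})a^{ii},\qquad i=1,\dots,d.
$$
The entries $a^{ii}$ may vanish. The stencil consists of the vectors $\pm e_i$ and $\pm e_i\pm e_m$, and the second-order part of the scheme is
$$
\sum_i\Big(a^{ii}-\sum_{m\neq i}|a^{im}|\Big)\Delta_{h,e_i}
+\sum_{i<m}\big(a^{im}_+\Delta_{h,e_i+e_m}+a^{im}_-\Delta_{h,e_i-e_m}\big).
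$$
Since $\Delta_{h,l+l'}-\Delta_{h,l}-\Delta_{h,l'}=\delta_{h,l}\delta_{h,l'}+\delta_{h,-l}\delta_{h,-l'}$, this is a sum of products $\delta_{h,\pm e_i}\delta_{h,\pm e_m}$ with coefficients $-a^{ii}$ (if $m=i$) or $a_\pm^{im}$. Given $z$, order the two factors so that $a^{ii}(z)\leq a^{mm}(z)$. Then the gradient of the coefficient at $y$ is bounded by
$$
N\big(\sqrt{a^{ii}(y)}+\sqrt{a^{mm}(y)}\big)\leq N\big(\sqrt{a^{mm}(z)}+|y-z|\wedge1\big).
$$
The weight of $\Delta_{h,e_m}$ is at least $a^{mm}/K$, so Assumption \ref{as:2} holds. The square roots of the weights need not be Lipschitz here.
\end{example}

Define
$$
L^\alpha=\sum_k\big(a_k^\alpha D^2_{\ell_k}+b_k^\alpha D_{\ell_k}\big)-c^\alpha,\qquad
L_h^\alpha=\sum_k\big(a_k^\alpha\Delta_{h,k}+b_k^\alpha\delta_{h,k}\big)-c^\alpha,
$$
$$
F[u]=\sup_{\alpha\in A}[L^\alpha u+f^\alpha],\qquad F_h[u]=\sup_{\alpha\in A}[L_h^\alpha u+f^\alpha],
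$$
$$
\delta_\tau^Tu(t,x)=\tau^{-1}\big(u((t+\tau)\wedge T,x)-u(t,x)\big),\qquad H_T=[0,T)\times\bR^d.
$$
We consider the implicit scheme
\begin{equation}\label{eq:scheme}
\delta_\tau^Tu+F_h[u]=0\quad\text{in }H_T
\end{equation}
and its optimal stopping version
\begin{equation}\label{eq:stop}
\max\big(\delta_\tau^Tu+F_h[u],\,g-u\big)=0\quad\text{in }H_T,
\end{equation}
both with $u=g$ for $t=T$. In either case $v_{\tau,h}$ denotes the unique bounded solution (see Section \ref{sec:solv}).

Let $\kappa_h$ be the least $\kappa\geq0$ such that
\begin{equation}\label{eq:kappa}
hb_k^\alpha\leq\kappa\sqrt{a_k^\alpha}+\kappa^2\quad\text{on $\bar H_T$ for all }\alpha,k.
\end{equation}
We always have $\kappa_h\leq(Kh)^{1/2}$. We call the drift {\em subordinate\/} if $b_k^\alpha\leq K\sqrt{a_k^\alpha}$ for all $\alpha,k$. In that case $\kappa_h\leq Kh$. This includes all equations without drift, however degenerate, and all equations in which the $a_k^\alpha$ are bounded away from zero.

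Our first theorem compares two space steps. It needs no regularity in $t$.

\begin{theorem}\label{thm:main}
There are constants $\lambda_0=\lambda_0(K,d_1)\geq1$ and $N=N(K,d,d_1,T)$ such that, for both \eqref{eq:scheme} and \eqref{eq:stop}, if $0<\tau\leq1/(2\lambda_0)$ and $0<h'\leq h\leq1$, then
$$
|v_{\tau,h}-v_{\tau,h'}|\leq N(\omega(h)+\kappa_h)\quad\text{in }\bar H_T.
$$
\end{theorem}

\begin{theorem}\label{thm:par}
In the setting of Example \ref{ex:K}, let $A$ be a separable metric space. Suppose that $\sigma_k^\alpha,b_k^\alpha,c^\alpha,f^\alpha$ are continuous in $\alpha$ and $1/2$-H\"older in $t$ with constant $K$. Let $v$ be the bounded viscosity solution of $\partial_tv+F[v]=0$ in $H_T$ with $v=g$ for $t=T$. Then for $\tau,h\in(0,1]$ the solution of \eqref{eq:scheme} satisfies
$$
|v-v_{\tau,h}|\leq N\big(\tau^{1/4}+\omega(h)+\kappa_h\big),\qquad N=N(K,d,d_1,T).
$$
The bounded solution $v_h$ of $\partial_tu+F_h[u]=0$ with the same terminal condition satisfies $|v-v_h|\leq N(\omega(h)+\kappa_h)$.
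\end{theorem}

In the next two theorems the data do not depend on $t$, and $\lambda_0$ is the constant from Theorem \ref{thm:main}.

\begin{theorem}\label{thm:ell}
Let $\lambda\geq\lambda_0$, and let $\tilde v_h$ be the bounded solution of $F_h[u]=0$ in $\bR^d$. Then the equation $F[u]=0$ has a bounded Lipschitz viscosity solution $\tilde v$ such that
$$
|\tilde v-\tilde v_h|\leq N(K,d,d_1)\,(\omega(h)+\kappa_h),\qquad0<h\leq1.
$$
The same holds for the equations $\max(F_h[u],g-u)=0$ and $\max(F[u],g-u)=0$.
\end{theorem}

\begin{theorem}\label{thm:dir}
Let $\lambda\geq\lambda_0$. Suppose that $\Psi\in C^3_b(\bR^d)$, that $D=\{\Psi>0\}$ is nonempty and bounded, and that $L^\alpha\Psi\leq-1$ in $D$ for all $\alpha$. Let $v_h^D$ be the bounded solution of $F_h[u]=0$ in $D$ with $u=0$ outside $D$. Then the equation $F[u]=0$ in $D$ has a Lipschitz viscosity solution $v^D$, vanishing on $\partial D$, such that for all small $h$
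$$
|v^D-v_h^D|\leq N(\omega(h)+\kappa_h)\quad\text{in }D,
$$
where $N$ is independent of $h$.
\end{theorem}

\begin{remark}
In Examples \ref{ex:K} and \ref{ex:KD} the diffusion matrix has a Lipschitz factorization. Hence, by the usual comparison theorem \cite{CIL}, $\tilde v$ and $v^D$ are the only bounded continuous viscosity solutions of their problems.
\end{remark}

Section \ref{sec:solv} reduces the whole-space problems to a single one. The averaging operators are built in Section \ref{sec:tools}, and the variable coefficients are dealt with in Section \ref{sec:est}. The theorems are proved in Section \ref{sec:proofs}, and their sharpness is discussed in Section \ref{sec:concl}.

\section{Solvability and comparison for the difference equations}\label{sec:solv}

Let $\lambda\geq1$ and $\gamma\in[0,1]$, and consider the problem
\begin{equation}\label{eq:gen}
\max\big(\gamma\delta_\tau^Tu+F_h[u],\,g-u\big)=0\ \text{ in }H_T,\qquad u=g\ \text{ for }t=T.
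\end{equation}

\begin{lemma}\label{lem:comp}
Problem \eqref{eq:gen} has a unique bounded solution $u_h$. It is continuous in $x$, and $|u_h|\leq K$. If $C\geq0$ and a bounded function $w$ satisfies
$$
\gamma\delta_\tau^Tw+F_h[w]\leq\lambda C\ \text{ in }H_T,\qquad w\geq g-C\ \text{ in }\bar H_T,
$$
then $u_h\leq w+C$.
\end{lemma}

\begin{proof}
For $\vartheta>0$ set $\cG w=\max\big(g,\,w+\vartheta(\gamma\delta_\tau^Tw+F_h[w])\big)$ in $H_T$ and $\cG w=g$ for $t=T$. If $\vartheta$ is small, then $\cG$ preserves order, and $\cG(w+C)\leq\cG w+(1-\vartheta\lambda)C$ for constants $C\geq0$. Hence $\cG$ is a contraction in the sup norm. It preserves continuity in $x$, and its fixed point is $u_h$. For $w$ as in the statement we have $\cG(w+C)\leq w+C$, and iteration gives $u_h\leq w+C$. Taking $w=0$ and $C=K$, we get $-K\leq g\leq u_h\leq K$.
\end{proof}

The same argument gives solvability and comparison when there is no obstacle, and for the Dirichlet problem. Without the obstacle the solution is at least $-K$. It therefore solves \eqref{eq:gen} with $g$ redefined to be $-K$ in $H_T$. The equations of Theorem \ref{thm:ell} are the case $\gamma=0$.

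Finally, consider \eqref{eq:scheme} or \eqref{eq:stop} with any $\lambda\geq0$. Let $m(t)=\lceil(T-t)/\tau\rceil$ and $\gamma\in(0,1)$. Then
$$
\gamma^{m}\delta_\tau^Tu=\gamma\delta_\tau^T(\gamma^mu)-\tau^{-1}(1-\gamma)\gamma^mu.
$$
Thus $\gamma^mu$ solves a problem of the above type with data $\gamma^mf^\alpha$, $\gamma^mg$, and with $c^\alpha$ and $\lambda$ increased by $(1-\gamma)/\tau$. The contraction argument needs only a positive discount, so $v_{\tau,h}$ exists and is unique. If $\tau\leq1/(2\lambda_0)$, we take $\gamma=1-\lambda_0\tau$. The new discount is then at least $\lambda_0$, and $\gamma^{-m}\leq e^{2\lambda_0(T+1)}$. It therefore suffices to study \eqref{eq:gen} with $\lambda\geq\lambda_0$.

\section{Some averaging operators}\label{sec:tools}

Until Lemma \ref{lem:drift} we work on the real line. We write $\Delta_h$ for the second difference with step $h$, and $Q_r(s)=r^{-1}Q(s/r)$ for a kernel $Q$. Let
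$$
\varphi(s)=\frac{2}{\pi}(1+s^2)^{-2}.
$$
This is a probability density with Fourier transform $\hat\varphi(\xi)=(1+|\xi|)e^{-|\xi|}$, and
\begin{equation}\label{eq:phi}
|\varphi'|\leq2\varphi,\qquad\varphi(s+s')\leq(1+|s'|)^4\varphi(s).
\end{equation}
For $\nu\geq1$ let $\cH$ be the real Hilbert space $L_2(\bR,\varphi^2(s/\nu)\,ds)$, with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$.

The first lemma says that the local norm of an oscillating function satisfies Kato's inequality with a gain proportional to the norm itself.

\begin{lemma}\label{lem:kato}
There are absolute constants $\nu\geq1$, $c_0>0$, and $N$ with the following property. Let $r\geq1$, and let $w$ be a bounded continuous real function whose Fourier transform is supported in $\{1/2\leq r|\xi|\leq2\}$. Set
$$
W(x)=w(x+r\,\cdot)\in\cH,\qquad B(x)=\|W(x)\|,\qquad E(x)=W(x)/B(x),
$$
with $E=0$ if $w\equiv0$. Then for $0<h,h'\leq\theta\leq1$ and all $\varrho>0$
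\begin{equation}\label{eq:kato}
\Delta_{h'}B\geq(E,\Delta_hW)+(c_0-N\theta^2)r^{-2}B,
\end{equation}
\begin{equation}\label{eq:trunc}
|(\Delta_{h'}-\Delta_h)(\varphi_\varrho*w)|\leq N\theta^2r^{-4}B.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $w\not\equiv0$. Then $B>0$ everywhere. All derivatives of $w$ are bounded, so $W$ and $B$ are smooth.

By \eqref{eq:phi}, translation by $s'$ has norm at most $(1+|s'|)^4$ in $\cH$. Hence convolution with a Schwartz function is bounded in $\cH$, uniformly in $\nu\geq1$. As a function of $s$, $W(x)$ has its spectrum in $\{1/2\leq|\xi|\leq2\}$, and its $n$th derivative in $s$ is $r^nW^{(n)}(x)$. Therefore $r^nW^{(n)}(x)$ is the convolution of $W(x)$ with a fixed Schwartz function, and $W(x)$ is the convolution of $rW'(x)$ with another one. This gives
\begin{equation}\label{eq:bern}
\|W^{(n)}\|\leq Nr^{-n}B\quad(n\leq4),\qquad B\leq N_0r\|W'\|,
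\end{equation}
where $N$ and $N_0\geq1$ do not depend on $\nu$.

Integrating by parts in $s$ and using \eqref{eq:phi}, we find $|(W,W')|\leq2(\nu r)^{-1}B^2$. We fix $\nu=4N_0$ and obtain
\begin{equation}\label{eq:B2}
B''-(E,W'')=\frac{\|W'\|^2-(E,W')^2}{B}\geq c_0r^{-2}B,\qquad c_0=\frac3{4N_0^2}.
\end{equation}
Differentiating $B=(W,W)^{1/2}$ and using \eqref{eq:bern}, we get $|B^{(n)}|\leq Nr^{-n}B$ for $n\leq4$. In particular, $B(y)\leq NB(x)$ if $|x-y|\leq1$. By Taylor's formula
$$
|\Delta_{h'}B-B''|+\|\Delta_hW-W''\|\leq N\theta^2r^{-4}B.
$$
Together with \eqref{eq:B2} this proves \eqref{eq:kato}.

The symbol of $\Delta_h$ is $-\xi^2+h^2\xi^4S(h\xi)$, where $S$ is an even entire function. Fix an even $\chi_0\in C_0^\infty(\bR\setminus\{0\})$ equal to one near $\{1/2\leq|\xi|\leq2\}$. Then
$$
(\Delta_{h'}-\Delta_h)(\varphi_\varrho*w)(x)=\theta^2r^{-4}\int Q(s)\,w(x+rs)\,ds,
$$
where
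$$
\hat Q(\xi)=\theta^{-2}\xi^4\big[h'^2S(h'\xi/r)-h^2S(h\xi/r)\big]\,\hat\varphi(\varrho\xi/r)\,\chi_0(\xi).
$$
On the support of $\chi_0$, each derivative of $\hat\varphi(\varrho\xi/r)$ in $\xi$ is bounded uniformly in $\varrho/r$. Hence the functions $Q$ form a bounded set in the Schwartz space. Now \eqref{eq:trunc} follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{thm:inter}
There is an absolute constant $N$ such that for each $\bar h>0$ one can find a family $\cP$ of probability densities on $\bR$ with the following properties. Every $p\in\cP$ satisfies
\begin{equation}\label{eq:tail}
p(s)\leq N\bar h^2(\bar h+|s|)^{-3}.
\end{equation}
For every bounded continuous $u$ and every $x$, the infimum
$$
Mu(x):=\inf_{p\in\cP}\int u(x+s)p(s)\,ds
$$
is attained at a density $p$ such that, for all $h,h'\in(0,\bar h]$,
\begin{equation}\label{eq:inter}
\Delta_{h'}Mu(x)\leq\int\Delta_hu(x+s)\,p(s)\,ds.
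\end{equation}
\end{theorem}

\begin{proof}
By scaling, it suffices to treat one value $\bar h=\theta\leq1$. We choose $\theta$ at the end, and the other constants do not depend on it.

Let $\psi\geq0$ be an even Schwartz function with unit integral and with $\hat\psi$ supported in $[-1,1]$. Let $\chi\in C_0^\infty(-2,2)$ be even and equal to one on $[-1,1]$. For $r=1,2,4,\dots$ define $Q^{[r]}$ and $u^{[r]}$ by
$$
\widehat{Q^{[r]}}(\xi)=(\chi(\xi)-\chi(2\xi))\hat\psi(\xi/r),\qquad u^{[r]}=(Q^{[r]})_r*u.
$$
All sums in $r$ below run over these values. The functions $Q^{[r]}$ are even, have zero integral, and form a bounded set in the Schwartz space. Lemma \ref{lem:kato} applies to $w=u^{[r]}$. We denote the corresponding objects by $W^{[r]}$, $B^{[r]}$, $E^{[r]}$.

For $E\in\cH$ with $\|E\|\leq1$ set $q^{r,E}=Q^{[r]}*\big(E\varphi^2(\cdot/\nu)\big)$. Then
\begin{equation}\label{eq:dual}
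(E,W^{[r]}(x))=\int u(x+s)(q^{r,E})_r(s)\,ds,\qquad\int q^{r,E}\,ds=0.
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{eq:phi},
$$
|q^{r,E}(s)|\leq\Big(\int Q^{[r]}(s-s')^2\varphi^2(s'/\nu)\,ds'\Big)^{1/2}\leq N\varphi(s).
$$
Also by \eqref{eq:phi}, $N^{-1}\varphi_r\leq\psi*\varphi_r\leq N\varphi_r$ for $r\geq1$. Hence there is an absolute constant $\eta>0$ such that $\eta|(q^{r,E})_r|\leq\psi*\varphi_r$ for all $r$ and $E$.

Let $\cP$ consist of all functions
$$
p=\frac34\sum_rr^{-2}\big(\psi*\varphi_r-\eta\,(q^{r,E_r})_r\big),
$$
where the $E_r$ are arbitrary elements of the unit ball of $\cH$. Since $\sum_rr^{-2}=4/3$, these are probability densities. They satisfy
$$
p(s)\leq N\sum_rr^{-3}(1+|s|/r)^{-4}\leq N(1+|s|)^{-3},
$$
which gives \eqref{eq:tail} once $\theta$ is fixed. By \eqref{eq:dual}, the infimum defining $Mu(x)$ is attained for $E_r=E^{[r]}(x)$, and
$$
Mu=\bar u-\frac34\eta\sum_rr^{-2}B^{[r]},\qquad\text{where}\quad\bar u=\frac34\sum_rr^{-2}\varphi_r*\psi*u.
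$$
For this choice of $p$, the left side of \eqref{eq:inter} minus the right side equals
\begin{equation}\label{eq:diff}
(\Delta_{h'}-\Delta_h)\bar u-\frac34\eta\sum_rr^{-2}\big[\Delta_{h'}B^{[r]}-(E^{[r]},\Delta_hW^{[r]})\big],
\end{equation}
evaluated at $x$.

The function $\psi*u-\sum_{r<2^n}u^{[r]}$ is obtained from $u$ by the multiplier $\chi(2^n\xi)\hat\psi(\xi)$. Its second derivative thus tends to zero uniformly as $n\to\infty$. Moreover, $\bar u$ is a convex combination of functions $\varphi_\varrho*\psi*u$. Therefore \eqref{eq:trunc} yields
$$
|(\Delta_{h'}-\Delta_h)\bar u|\leq N\theta^2\sum_rr^{-4}B^{[r]}.
$$
By \eqref{eq:kato}, expression \eqref{eq:diff} is at most
$$
\Big(N\theta^2-\frac34\eta(c_0-N\theta^2)\Big)\sum_rr^{-4}B^{[r]}.
$$
This is nonpositive if $\theta$ is a sufficiently small absolute constant.
\end{proof}

\begin{remark}
The operator $M$ has to be nonlinear. If $\cP$ consisted of a single density $p$, then \eqref{eq:inter} applied to $\pm u$ would be an equality. For $h\ne h'$ this would force $\hat p=0$ in a punctured neighborhood of the origin, whereas $\hat p(0)=1$.
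\end{remark}

For first differences a linear average is enough.

\begin{lemma}\label{lem:drift}
There is a constant $N_1=N_1(K,d)\geq1$ such that for each $\bar h>0$ one can find an even probability density $\zeta$ on $\bR^d$ with $\int|y|^2\zeta(y)\,dy\leq N_1\bar h^2$ and
$$
|(\delta_{h',l}-\delta_{h,l})(\zeta*u)|\leq N_1\bar h\,\zeta*|\Delta_{h,l}u|
$$
for all bounded continuous $u$, all $|l|\leq K$, and all $h,h'\in(0,\bar h]$.
\end{lemma}

\begin{proof}
By scaling we may take $\bar h=1$. Let $\zeta_0$ be an even Schwartz probability density whose Fourier transform is supported in $\{|\xi|\leq1/K\}$. Let $\zeta_1$ be the probability density proportional to $(1+|y|)^{-d-3}$, and set $\zeta=\zeta_0*\zeta_1$. Then $\zeta$ is comparable to $\zeta_1$.

With $s=\xi\cdot l$, the ratio of the symbols of $\delta_{h',l}-\delta_{h,l}$ and $\Delta_{h,l}$ is
$$
\frac{(e^{ih's}-1)/h'-(e^{ihs}-1)/h}{(2\cos hs-2)/h^2}.
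$$
After cancelling $s^2$, we see that this ratio and each of its derivatives are bounded for $|s|\leq2$, uniformly in $h,h'\in(0,1]$. Hence $(\delta_{h',l}-\delta_{h,l})\zeta_0=\Delta_{h,l}Q$, where $Q$ lies in a bounded subset of the Schwartz space. It remains to note that $|Q|*\zeta_1\leq N\zeta_1\leq N\zeta$.
\end{proof}

\section{Main estimates}\label{sec:est}

Fix $\beta\geq1$, numbers $0<h\leq\eps$, and one more vector $\ell_0$ with $|\ell_0|\leq K$. Put $\mu=h/\eps$. For $n=(n_0,\dots,n_{d_1})\in\bZ^{d_1+1}$ let
$$
|n|=\sum_{i=0}^{d_1}|n_i|,\qquad y_n=h\sum_{i=0}^{d_1}n_i\ell_i,\qquad\rho_n=\rho_0\,e^{-2\beta(\mu|n|-1)_+},
$$
where $\rho_0$ is chosen so that $\sum_n\rho_n=1$. There is a constant $N_2\geq1$, depending only on $d_1$ and not on $\beta$, such that
\begin{equation}\label{eq:rho}
N_2^{-1}\mu^{d_1+1}\leq\rho_0\leq N_2\mu^{d_1+1}.
\end{equation}
For a bounded function $u$ define
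$$
\cE u(x)=-\frac\eps\beta\ln\sum_n\rho_n\,e^{-\beta u(x+y_n)/\eps}.
$$
This operator preserves order and continuity. On functions of $(t,x)$ it acts in $x$. Finally, let
$$
R(x)=\eps+|x|\wedge1,
$$
and write $L_h^\alpha(t,z)$ for the operator $L_h^\alpha$ with its coefficients frozen at $(t,z)$.

\begin{lemma}\label{lem:shake}
Let $u$ be a function on $\bar H_T$ such that $|u|\leq K$, $|\delta_{h,l}u|\leq1$ for all $|l|\leq K$, and $\gamma\delta_\tau^Tu+F_h[u]\leq0$ in $H_T$. Then $U=\cE u$ satisfies $|U-u|\leq N\eps$. Moreover, for all $(t,x)\in H_T$, $z\in\bR^d$, and $\alpha\in A$,
\begin{multline}\label{eq:shake}
\gamma\delta_\tau^TU(t,x)+L_h^\alpha(t,z)U(t,x)+f^\alpha(t,z)\\
+\eps\sum_k\Big(\sqrt{a_k^\alpha(t,z)}+\eps\Big)|\Delta_{h,k}U(t,x)|\leq N\frac{R^2(x-z)}\eps.
\end{multline}
Here $N$ depends only on $K$, $d_1$, and $\beta$.
\end{lemma}

\begin{proof}
Fix $t,x,z,\alpha$. We drop $t$ and $\alpha$ from the notation and write $R=R(x-z)$. Since $|u(x+y_n)-u(x)|\leq h|n|$, we get $|U-u|\leq N\eps$ from \eqref{eq:rho}. The numbers
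$$
\pi_n=\rho_n\,e^{\beta(U(x)-u(x+y_n))/\eps}
$$
sum to one and satisfy
\begin{equation}\label{eq:pi}
\pi_n\leq N\mu^{d_1+1}e^{-\mu|n|},\qquad|\ln(\pi_{n'}/\pi_n)|\leq3\beta\mu\quad\text{if }|n'-n|=1.
\end{equation}
In particular, $\sum_n\pi_n(1+\mu|n|)^4\leq N$. Write $\langle w\rangle=\sum_n\pi_nw(x+y_n)$. For any bounded $w$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\cE w(x)-U(x)=-\frac\eps\beta\ln\big\langle e^{-\beta(w-u)/\eps}\big\rangle\leq\langle w-u\rangle.
\end{equation}

{\em Lower-order terms.} In \eqref{eq:jensen} we take for $w$ the function $u$ at the next time level, then $u(\cdot+h\ell_k)$, and then $0$. At $x$ this gives
$$
\delta_\tau^TU\leq\langle\delta_\tau^Tu\rangle,\qquad\delta_{h,k}U\leq\langle\delta_{h,k}u\rangle,\qquad-U\leq-\langle u\rangle.
$$
We have $b_k,c\geq0$ and $\langle|\cdot-z|\wedge1\rangle\leq NR$. By Assumption \ref{as:1} it follows that
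\begin{multline}\label{eq:low}
\gamma\delta_\tau^TU+\sum_kb_k(z)\delta_{h,k}U-c(z)U+f(z)\\
\leq\Big\langle\gamma\delta_\tau^Tu+\sum_kb_k\delta_{h,k}u-cu+f\Big\rangle+NR.
\end{multline}

{\em The gain.} Let
$$
\Gamma_k=\big\langle(\delta_{h,k}u-\langle\delta_{h,k}u\rangle)^2\big\rangle,\qquad G_k=(\Gamma_k+\Gamma_{-k})^{1/2}\leq\sqrt2.
$$
By the equality in \eqref{eq:jensen}, $\delta_{h,k}U=-(\beta\mu)^{-1}\ln\langle e^{-\beta\mu\delta_{h,k}u}\rangle$. For $0\leq s\leq\beta$, the second derivative of $\ln\langle e^{-s\delta_{h,k}u}\rangle$ in $s$ is the variance of $\delta_{h,k}u$ for weights that are within a factor $e^{2\beta}$ of $\pi_n$. This variance lies between $e^{-2\beta}\Gamma_k$ and $e^{2\beta}\Gamma_k$. Hence
$$
N^{-1}\mu\Gamma_k\leq\langle\delta_{h,k}u\rangle-\delta_{h,k}U\leq N\mu\Gamma_k.
$$
Adding these inequalities for $k$ and $-k$ and dividing by $h$, we get
\begin{equation}\label{eq:gain}
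\frac{G_k^2}{N\eps}\leq\langle\Delta_{h,k}u\rangle-\Delta_{h,k}U\leq\frac{NG_k^2}\eps.
\end{equation}

{\em The commutator.} Let $q$ be a bounded function, and set $w=\delta_{h,k}u-\langle\delta_{h,k}u\rangle$. Write $q_n,w_n$ for the values at $x+y_n$. Let $\mathbf e$ be the signed coordinate vector in $\bZ^{d_1+1}$ that corresponds to $\ell_j$. Summation by parts gives
$$
\langle q\,\delta_{h,j}\delta_{h,k}u\rangle=\frac1h\sum_n(\pi_{n-\mathbf e}q_{n-\mathbf e}-\pi_nq_n)w_n.
$$
By \eqref{eq:pi} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:parts}
|\langle q\,\delta_{h,j}\delta_{h,k}u\rangle|\leq NG_k\big\langle(\eps^{-1}|q|+|\delta_{h,-j}q|)^2\big\rangle^{1/2}.
\end{equation}
Taking $q=1$ and $j=-k$ and using \eqref{eq:gain}, we obtain
\begin{equation}\label{eq:DU}
|\Delta_{h,k}U|\leq NG_k/\eps.
\end{equation}

Now take $q=q_{jk}$ from Assumption \ref{as:2}. That assumption implies
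$$
|q_{jk}(y)|\leq K(|y-z|\wedge1)\big(\sqrt{a_k(z)}+|y-z|\wedge1\big).
$$
If $y$ is within $2Kh$ of $x+y_n$, then $|y-z|\wedge1\leq NR(1+\mu|n|)$. Since $R\geq\eps$, at the point $x+y_n$ we have
$$
\eps^{-1}|q_{jk}|+|\delta_{h,-j}q_{jk}|\leq N\frac R\eps\big(\sqrt{a_k(z)}+R\big)(1+\mu|n|)^2.
$$
Thus \eqref{eq:parts} yields
\begin{equation}\label{eq:comm}
\Big|\Big\langle\sum_k(a_k-a_k(z))\Delta_{h,k}u\Big\rangle\Big|\leq N\frac R\eps\sum_k\big(\sqrt{a_k(z)}\,G_k+R\big).
\end{equation}

Combining \eqref{eq:gain}, \eqref{eq:DU}, and \eqref{eq:comm}, we find
\begin{multline*}
\sum_k\Big[a_k(z)\Delta_{h,k}U+\eps\big(\sqrt{a_k(z)}+\eps\big)|\Delta_{h,k}U|\Big]-\Big\langle\sum_ka_k\Delta_{h,k}u\Big\rangle\\
\leq\frac1\eps\sum_k\Big[NR\sqrt{a_k(z)}\,G_k+NR^2-N^{-1}a_k(z)G_k^2\Big]\leq N\frac{R^2}\eps.
\end{multline*}
We add \eqref{eq:low} and use that $\gamma\delta_\tau^Tu+L_h^\alpha u+f^\alpha\leq0$ at every point $x+y_n$. This gives \eqref{eq:shake}.
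\end{proof}

The lemma also yields a gradient estimate. For Example \ref{ex:K} without the obstacle, this estimate is Krylov's (\cite{Kr05}, Theorem 5.2 and Lemma 6.1), who proves it without the additive term $h$. We need it in our wider setting.

\begin{theorem}\label{thm:lip}
There are constants $\lambda_0\geq1$ and $N$, depending only on $K$ and $d_1$, such that for $\lambda\geq\lambda_0$ the solution of \eqref{eq:gen} satisfies
$$
|u_h(t,x)-u_h(t,y)|\leq N(|x-y|+h).
$$
\end{theorem}

\begin{proof}
Let $\Lambda$ be the supremum of $|\delta_{h,l}u_h|$ over $\bar H_T$ and $|l|\leq K$. It is finite, and it suffices to bound it. We may assume that $\Lambda\geq K^2$. The function $u=u_h/\Lambda$ solves \eqref{eq:gen} with data $f^\alpha/\Lambda$ and $g/\Lambda$, and Lemma \ref{lem:shake} applies to it.

Since $\delta_{h,l}u(t,x)=-\delta_{h,-l}u(t,x+hl)$, we can choose $\ell_0$ and $(t_0,x_0)$ with $\delta_{h,\ell_0}u(t_0,x_0)\leq-1/2$. Take $\eps=h$ and $\beta=1+4\ln N_2$. Keeping only the term $n=(1,0,\dots,0)$ in $U=\cE u$, we get
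\begin{equation}\label{eq:drop}
U(t_0,x_0)\leq u(t_0,x_0+h\ell_0)+\frac h\beta\ln N_2\leq u(t_0,x_0)-\frac h4.
\end{equation}

On the other hand, \eqref{eq:shake} with $z=x$ gives $\gamma\delta_\tau^TU+F_h[U]\leq N_3h$, where $F_h$ is formed with $f^\alpha/\Lambda$. Also, $u\geq g/\Lambda$ and $|g(t,x+y_n)-g(t,x)|\leq K^2h|n|$. By Jensen's inequality,
$$
U-\frac g\Lambda\geq-\frac h\beta\ln\sum_n\rho_ne^{\beta|n|K^2/\Lambda}\geq-\frac{K^2h}{\beta\Lambda}\ln\sum_n\rho_ne^{\beta|n|}\geq-\frac{N_4h}\Lambda.
$$
The constants $N_3,N_4$ depend only on $K$ and $d_1$. Lemma \ref{lem:comp} now shows that $u\leq U+h\max(N_3/\lambda,N_4/\Lambda)$. Set $\lambda_0=4N_3+1$. Then \eqref{eq:drop} forces $\Lambda\leq4N_4$.
\end{proof}

\section{Proof of Theorems \ref{thm:main}--\ref{thm:dir}}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\lambda_0$ from Theorem \ref{thm:lip} and consider \eqref{eq:gen} with $\lambda\geq\lambda_0$. Let $h,h'\in(0,1]$ be given {\em in either order}, and put
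$$
\bar h=h\vee h',\qquad\eps=\omega(\bar h)+N_1\kappa_{\bar h},
$$
with $N_1$ from Lemma \ref{lem:drift}. By Section \ref{sec:solv} and by symmetry, it suffices to prove that
\begin{equation}\label{eq:goal}
u_{h'}\leq u_h+N\eps,\qquad N=N(K,d,d_1).
\end{equation}
We divide $f^\alpha$ and $g$ by a constant depending only on $K$ and $d_1$. By Theorem \ref{thm:lip}, we may then assume that $u=u_h$ satisfies the hypotheses of Lemma \ref{lem:shake}.

We will average with respect to probability measures $P$ on $\bR^d$ such that
\begin{equation}\label{eq:mom}
\int|y|\,P(dy)\leq N\eps,\qquad\int(|y|\wedge1)^2\,P(dy)\leq N\eps^2.
\end{equation}
The measure $\zeta(y)\,dy$ from Lemma \ref{lem:drift} is of this kind. So are the images under $s\mapsto s\ell_i$ of the densities $p\in\cP$ from Theorem \ref{thm:inter}, because \eqref{eq:tail} gives
$$
\int|s|\,p(s)\,ds\leq N\bar h,\qquad\int(|s|\wedge1)^2p(s)\,ds\leq N\bar h^2\ln(e/\bar h).
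$$
This is the only place where the logarithm enters. We have $R(x+y)\leq R(x)+|y|\wedge1$. Hence \eqref{eq:mom} and Theorem \ref{thm:lip} imply
\begin{equation}\label{eq:av}
\begin{gathered}
\int R^2(x+y)\,P(dy)\leq NR^2(x),\\
\int|u(t,x+y)-u(t,x)|\,P(dy)\leq N\eps.
\end{gathered}
\end{equation}

We change the step in one direction at a time. For $i=0,\dots,d_1$ let
$$
L^{\alpha,i}=\sum_{|k|\leq i}a_k^\alpha\Delta_{h',k}+\sum_{|k|>i}a_k^\alpha\Delta_{h,k}+\sum_kb_k^\alpha\delta_{h',k}-c^\alpha.
$$
We claim that there are functions $w_i$ on $\bar H_T$, continuous in $x$, such that $|w_i-u|\leq N\eps$ and, for all $(t,x)\in H_T$, $z\in\bR^d$, and $\alpha\in A$,
\begin{equation}\label{eq:ind}
\gamma\delta_\tau^Tw_i(t,x)+L^{\alpha,i}(t,z)w_i(t,x)+f^\alpha(t,z)\leq N\frac{R^2(x-z)}\eps.
\end{equation}

Let $U=\cE u$ with $\beta=1$ and $\ell_0=0$, and set $w_0=\zeta*U$. By \eqref{eq:kappa} and the choice of $\eps$,
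$$
N_1\bar h\,b_k^\alpha\leq\eps\big(\sqrt{a_k^\alpha}+\eps\big).
$$
By Lemma \ref{lem:drift}, the left side of \eqref{eq:ind} for $i=0$ is therefore at most the convolution in $x$ of $\zeta$ with the left side of \eqref{eq:shake}, the point $z$ being held fixed. The claim for $i=0$ now follows from Lemma \ref{lem:shake} and \eqref{eq:av}.

Given $w_{i-1}$, define
$$
w_i(t,x)=\inf_{p\in\cP}\int w_{i-1}(t,x+s\ell_i)\,p(s)\,ds.
$$
This function is continuous in $x$ by \eqref{eq:tail} and dominated convergence. By \eqref{eq:av} it is within $N\eps$ of $u$.

Fix $(t,x)\in H_T$. Apply Theorem \ref{thm:inter} to the function $s\mapsto w_{i-1}(t,x+s\ell_i)$ at the origin, and let $p$ be the resulting density. With this $p$ held fixed, set
$$
\bar w(t',x')=\int w_{i-1}(t',x'+s\ell_i)\,p(s)\,ds,\qquad(t',x')\in\bar H_T.
$$
Then $w_i\leq\bar w$ everywhere, with equality at $(t,x)$. Consequently, at $(t,x)$ each of the operators $\delta_\tau^T$, $\delta_{h',k}$, $\Delta_{h,k}$, $\Delta_{h',k}$ takes a value on $w_i$ that is no larger than its value on $\bar w$. In addition, \eqref{eq:inter} says that
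$$
\Delta_{h',\pm i}w_i(t,x)\leq\Delta_{h,\pm i}\bar w(t,x).
$$
Since $\gamma,a_k^\alpha,b_k^\alpha\geq0$, we conclude that at $(t,x)$
$$
\gamma\delta_\tau^Tw_i+L^{\alpha,i}(t,z)w_i\leq\gamma\delta_\tau^T\bar w+L^{\alpha,i-1}(t,z)\bar w.
$$
The operator on the right has frozen coefficients, so it commutes with the integration in $s$. Thus \eqref{eq:ind} for $i-1$ and \eqref{eq:av} give \eqref{eq:ind} for $i$. The claim is proved.

Finally, $L^{\alpha,d_1}=L_{h'}^\alpha$. Taking $z=x$ in \eqref{eq:ind}, we see that $w=w_{d_1}$ satisfies
$$
\gamma\delta_\tau^Tw+F_{h'}[w]\leq N\eps\ \text{ in }H_T,\qquad w\geq u-N\eps\geq g-N\eps\ \text{ in }\bar H_T.
$$
By Lemma \ref{lem:comp}, $u_{h'}\leq w+N\eps\leq u_h+N\eps$. This is \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:par}]
Under the present assumptions, Theorem 2.2 of \cite{Kr05} states that
$$
|v-v_{\tau,h'}|\leq N\big(\tau^{1/4}+(h')^{1/2}\big).
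$$
If $\tau>1/(2\lambda_0)$, this bound with $h'=h$ already gives the first assertion. Otherwise we combine it with Theorem \ref{thm:main} and let $h'\downarrow0$. The proof of Theorem 2.4 of \cite{Kr05} shows that $v_{\tau,h}\to v_h$ along a sequence $\tau\downarrow0$. This gives the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ell}]
We use \eqref{eq:goal} with $\gamma=0$. It shows that $\tilde v_h$ converges uniformly as $h\downarrow0$, at the stated rate. The limit $\tilde v$ is Lipschitz by Theorem \ref{thm:lip}. The scheme is monotone, and it is consistent uniformly in $\alpha$. By the standard argument of \cite{BS}, the uniform limit of its solutions is a viscosity solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dir}]
We reduce the problem to optimal stopping in $\bR^d$. The functions $L^\alpha\Psi$ are uniformly bounded and uniformly Lipschitz, and $|L_h^\alpha\Psi-L^\alpha\Psi|\leq Nh$. Hence for small $h$
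$$
L_h^\alpha\Psi\leq-\tfrac12+N_5\,d_D\quad\text{in }\bR^d,\qquad\text{where }d_D(x)=\operatorname{dist}(x,D)\wedge1.
$$
Replace $f^\alpha$ with $f^\alpha-2KN_5d_D$. Nothing changes in $D$, and now $F_h[2K\Psi]\leq0$ in $\bR^d$. Let $\tilde v_h$ solve $\max(F_h[u],g-u)=0$ in $\bR^d$ with $g=-2K|\Psi|$. We show that
\begin{equation}\label{eq:dir}
|\tilde v_h-v_h^D|\leq Nh\quad\text{in }D.
\end{equation}

The equation in $D$ involves points outside $D$ only if they have the form $x+h\ell_k$ with $x\in D$. At such points $|\Psi|\leq Nh$. Comparison in $D$ therefore gives
$$
-2K\Psi-Nh\leq v_h^D\leq\tilde v_h+Nh\quad\text{in }D.
$$
Let $w=\min(v_h^D,2K\Psi)$. Outside $D$ we have $w=2K\Psi=g$, so that $w\geq g-Nh$ everywhere. At every point, $w$ is touched from above by a function that is a supersolution at that point. Hence $F_h[w]\leq0$ in $\bR^d$. Lemma \ref{lem:comp} gives $\tilde v_h\leq w+Nh$, and \eqref{eq:dir} follows.

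After $f^\alpha$ and $g$ are divided by a constant, Theorem \ref{thm:ell} applies to $\tilde v_h$ with the same $\lambda_0$. The limit satisfies $-2K|\Psi|\leq\tilde v\leq2K\Psi$, and so it vanishes on $\partial D$. By \eqref{eq:dir}, $v_h^D$ converges to $\tilde v$ in $D$ at the stated rate. As in the previous proof, $v^D=\tilde v|_{\bar D}$ is then a viscosity solution in $D$.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

The order $h$ cannot be improved, even for linear equations without drift. Let $d=2$, $\lambda\geq1$, and
$$
Lu=\sigma^2D_{e_1}^2u-\lambda u,\qquad\sigma=|x^2|\wedge1,\qquad f=|x^1|\wedge1.
$$
At $x=(0,h/8)$ the explicit resolvent gives $\tilde v=\lambda^{-1}m(1-e^{-1/m})$, where $m=\sigma\lambda^{-1/2}$. Hence $\tilde v\geq\lambda^{-3/2}h/16$ there. Since $\Delta_{h,e_1}f\leq2/h$, the function $f/\lambda+2\sigma^2/(\lambda^2h)$ is a supersolution of the scheme. Thus $\tilde v_h\leq\lambda^{-2}h/32$ at the same point, and the error is at least $\lambda^{-3/2}h/32$.

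The term $\kappa_h$ is also necessary. Let $d=T=1$, $f=0$, $g=|x|\wedge1$, and $L=\frac12\sigma^2D^2+bD$ with constants $\sigma,b\in[0,1]$. Then $v(0,-b)=\mathbb Eg(\sigma Z)$, where $Z$ is standard normal. Also $v_h(0,-b)=\mathbb Eg(Y)$, where $Y$ is a centered compound Poisson variable with jumps $\pm h$ and variance $\sigma^2+hb$. The $L_1$ Berry--Esseen inequality \cite{Go}, applied to $Y$ split into many independent pieces, gives $|\mathbb Eg(Y)-\mathbb Eg(\sqrt{\sigma^2+hb}\,Z)|\leq Nh$. Since $\sqrt{\sigma^2+hb}-\sigma$ is comparable to $\kappa_h$, the error is at least $N^{-1}\kappa_h-Nh$.

If the $a_k^\alpha$ do not depend on $x$, then $\omega(h)$ can be replaced with $h$ in all the theorems. Indeed, the left side of \eqref{eq:comm} then vanishes, so \eqref{eq:shake} holds with $NR(x-z)$ on the right, and only the first condition in \eqref{eq:mom} is needed. For variable coefficients we do not know whether the factor $\sqrt{\ln(e/h)}$ can be removed.

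We have not tried to improve the term $\tau^{1/4}$. Theorem \ref{thm:main} is uniform in small $\tau$, so it can be combined with any bound for the time discretization alone. Our proof does not cover schemes that violate Assumption \ref{as:2}, which may happen for the Kushner--Dupuis scheme when the diagonal dominance is not strict.

\end{document}
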